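# How Many Source Documents Is a Rewritten Document Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting or reordering part of a document can raise its epiplexity from a constant to an unbounded amount (Park et al., 2026). In the known constructions, this separation disappears once the corpus contains two documents. We ask how far it can be extended.

Fix a base model of the source, any rewriting, and a finite class of models that lose at most $\Lambda$ bits on any rewritten document. We prove that there is a random ensemble of $t$ models, independent of the real source, that no model in the class beats in expectation by more than $(1+o(1))\Lambda/\log t$ times the base model's excess loss. Here $t\to\infty$ and $\Lambda\ge2\log t$. The bound is unconditional and its constant is optimal.

For polynomial-time causal models, the proof shows that an $N$-bit rewrite is worth $o(N/\log N)$ source documents, provided competing models receive polynomially more time and source-independent advice. Deletion and reordering attain every such ratio if exponentially secure pseudorandom generators exist. If the competitor must instead be computed efficiently from the base model, an inverse-polynomial gain at ratio $200N$ implies nonuniform, infinitely-often public-key encryption, and such encryption makes the ratio infinite.

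## 1 Introduction

Language models are often pretrained on rewrites of human text, in the hope that a limited corpus can do the work of a larger one (Maini et al., 2024). Park et al. (2026) explain the benefit through epiplexity, the length of the time-bounded model that gives the shortest description of the data (Finzi et al., 2026). Their source documents display a seed $z$, an input $a$, and a pseudorandom output $f_z(a)$. A model can read the seed from the document, so it need not store it. If a rewriting deletes the seed or moves it to the end, storing it becomes profitable.

This comparison charges the model against a single document. Every source document displays the same seed, so two of them already repay the cost of storing it (Proposition 5.1). The rewriting therefore makes the seed worth learning *earlier*. We ask: *By what factor can rewriting reduce the corpus size at which knowledge of the source pays for itself?*

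The data processing inequality would give a factor of one, but it fails for bounded learners (Xu et al., 2020). Nor is the factor obviously finite. Suppose a base model is within $\delta$ bits per document of the source's entropy. Pinsker's inequality only controls losses on $N$-bit rewrites to within about $N\sqrt\delta$, which is far larger than $\delta$ when little remains to be learned.

We study the **rewriting multiplier**: the loss that knowledge of the real source saves on a rewritten document, divided by what it can save on a source document. We prove the following.

- **An unconditional bound.** Against a source-independent ensemble of $t$ models with loss at most $\Lambda\ge 2\log t$, the multiplier is at most $(1+o(1))\Lambda/\log t$, and this is sharp (Proposition 4.1).
- **A limit on corpus size.** If no model improves on the base model enough to repay its length on $n$ source documents, then no long model repays its length on $O(n\log N/N)$ rewrites. Competitors here receive more time and source-independent advice (Proposition 4.2).
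- **Matching examples.** The source can keep bounded epiplexity on any $o(N/\log N)$ documents while one rewrite has unbounded epiplexity. This assumes exponentially secure generators. One-way functions give $N^{1-\epsilon}$ documents (Proposition 5.2).
- **A cryptographic threshold.** Against competitors computed efficiently from the base model, and for inverse-polynomial gains, a multiplier of $200N$ is possible exactly when an infinite one is. Both are equivalent to nonuniform, infinitely-often public-key encryption (Proposition 6.1).

## 2 Related work

**Rewriting and bounded information.** Finzi et al. (2026) obtain logarithmic epiplexity from one-way functions. Park et al. (2026) produce it by rewriting a source of bounded epiplexity, and we reuse their Kraft argument. Their propositions concern one document and do not limit what rewriting can achieve. Roberts et al. (2026) fit empirical scaling laws for rewritten data. We know of no earlier upper bound on the multiplier for arbitrary rewritings.

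**Mixtures and reweighting.** Our proof establishes the central condition of van Erven et al. (2015) for a small random ensemble. For a full convex hull this is a property of the reverse information projection, and Li & Barron (1999) approximate that projection by finite mixtures with additive error in the loss. Our bound has no additive term and identifies the best exponent for $t$ components. A related $\log t$ limit appears in contrastive estimates of mutual information (Poole et al., 2019). Reweighting a language model by a test to lower its loss is a known technique (Alvarez-Melis et al., 2022).

**Public-key encryption.** Holenstein & Renner (2005) and Berman et al. (2018) turn a secret-key holder's predictive advantage into encryption. Liu et al. (2025) characterize encryption by a learning problem. The last step in Proposition 6.1 follows the first two works, and we claim no novelty for it. The new part is tolerating a modeling error linear in the advantage. For this we use a mixing step similar to Audibert's (2007) star estimator.

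## 3 Preliminaries

We write $\log$ for $\log_2$ and omit fixed key and template symbols from documents.

**Documents and models.** A source is a random document $\mathbf x\in\{0,1\}^{N_0}$. A rewriting $\rho$ maps it, possibly at random, to $\mathbf y\in\{0,1\}^N$. A model $p$ has loss $L_{\mathbf x}(p)=\mathbb E[-\log p(\mathbf x)]$.

In computational statements, $m$ is a size parameter, $N\ge m$, and both lengths are polynomial in $m$. *Efficient* means computed by circuits of size polynomial in $m$. Cryptographic assumptions are against nonuniform adversaries.

A *causal* model outputs a rational probability for the next bit after each prefix. An *efficient base model* is an efficient causal model whose probabilities are dyadic, so that it can be sampled exactly.

A mixture of polynomially many efficient causal models is again efficient and causal, by Bayes' rule. A model is *smooth* if it gives every rewrite probability at least $2^{-2N}$. Mixing in the uniform distribution with weight $2^{-N}$ makes any model smooth, and adds at most $2^{1-N}$ to its loss.

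**Epiplexity of a corpus.** Fix a universal prefix-free program code, independent of all parameters. Hard-coding $k$ bits costs $k+O(\log k)$ bits. A fixed routine can call a program $p$ using $|p|+O(1)$ bits, with polynomial slowdown.

Let $P(T,\omega)$ be the causal models with length and running time at most $T$. They may read the size parameters and a string $\omega$, called the *library*, at no cost in length. We write $P(T)$ when the library is empty. For $n$ independent documents, define

$$S_n(\mathbf x)=|p^\star|,\qquad p^\star\in\arg\min_{p\in P(T,\omega)}\{|p|+nL_{\mathbf x}(p)\}. \tag{1}$$

Our statements hold for every choice of minimizer. The case $n=1$ with an empty library is the causal epiplexity of Park et al. (2026).

**Exhausted sources.** A model $q$ *exhausts* $\mathbf x$ at size $n$, with slack $s\ge0$, in a given class if every $r$ in the class satisfies

$$n\big(L_{\mathbf x}(q)-L_{\mathbf x}(r)\big)\le |r|+s. \tag{2}$$

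Up to the slack, no improvement on $q$ repays its own description. A minimizer of (1) exhausts the source in its class with slack zero.

## 4 Bounding the gain from rewriting

Some structure in rewritten data is already present in rewrites of the base model's own samples. To measure what the real source adds, we compare against a competitor that may depend on the base model and the rewriting, but not on the source.

> *A model that beats this competitor on rewritten data can be turned into a model that beats the base model on the source.*

**Setup.** Let $t\ge8$ be an integer and let $\Lambda\ge2\log t$. A *$t$-ensemble* from a class $\mathcal F$ is an average of $t$ of its members, with repetitions allowed. Define

$$\Gamma=\frac{\Lambda}{\big(1-\frac1{\log t}\big)\log\frac{t}{2\log t}}=(1+o(1))\frac{\Lambda}{\log t}\qquad(t\to\infty). \tag{3}$$

**Proposition 4.1.** *Let $\rho$ be any rewriting. Let $\mathcal F$ be a finite nonempty class of models that give every rewrite probability at least $2^{-\Lambda}$.*

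*(a) For every distribution $q$ on source documents, there is a random $t$-ensemble $B$, whose law depends only on $q,\rho,\mathcal F,t,\Lambda$, such that every source $\mathbf x$ and every $p\in\mathcal F$ satisfy*

$$\mathbb E_B L_{\mathbf y}(B)-L_{\mathbf y}(p)\le\Gamma\cdot \mathrm{KL}(\mathbf x\,\|\,q). \tag{4}$$

*(b) Suppose the source depends on a random seed $z$, and assign any $p_z\in\mathcal F$ to each seed. Let $B$ average the models of $t$ fresh independent seeds. Then*

$$\mathbb E\log\frac{p_z(\mathbf y)}{B(\mathbf y)}\le\Gamma\cdot I(z;\mathbf x).$$

*(c) Any factor that can replace $\Gamma$ in (a) for all $q,\rho,\mathcal F$ is at least $(1-o(1))\Lambda/\log t$. If $B$ must be a single randomly chosen member of $\mathcal F$, no finite factor works.*

Appendix B.1 gives the proof. Part (b) makes the competitor explicit: average the models of $t$ imagined worlds. Each may be badly wrong about the real world. Their average is still competitive if one source document reveals little about which world is real.

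Suppose, for example, that the source has an exact model of length $\ell$ in the class, and that $q$ minimizes (1). Comparing the two gives $\mathrm{KL}(\mathbf x\|q)\le\ell/n$. By (4), no model in $\mathcal F$ saves $\ell$ bits over the ensemble on fewer than $n/\Gamma$ rewrites. If the source has bounded epiplexity, the ensemble depends on it only through the $O(1)$ bits that name $q$.

**Translating models.** That example leaves open whether rewriting could make a small part of a large seed profitable much earlier. It also says nothing about sources without an efficient exact model. We cover both cases by making the proof efficient while preserving program length.

**Proposition 4.2.** *There is an absolute constant $C$ with the following property. Fix an integer $K\ge1$, polynomially bounded $T$ and $n$, an efficient base model $q$, and an efficient rewriting $\rho$. There are a polynomial $T'$, a polynomial-length library $\omega$, and a constant-length model $B\in P(T',\omega)$, all independent of the source, such that the following holds for large $m$.*

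*If $q$ exhausts $\mathbf x$ at size $n$ with slack $s$ in $P(T',\omega)$, then every $p\in P(T)$ and every $n'\le Kn\log m/N$ satisfy*

$$|p|+n'L_{\mathbf y}(p)\ \ge\ |B|+n'L_{\mathbf y}(B)+\frac{|p|-s-C}{2}. \tag{5}$$

Appendix B.2 gives the proof. On such a corpus, a model that knows nothing about the source beyond $q$ beats every time-$T$ model longer than $s+C$. Since $K$ is arbitrary, a rewrite is worth $o(N/\log N)$ source documents in this sense.

The proposition also covers fictional rewriting. The rewriter's private key is part of $\rho$, so the library may depend on it. The bound then concerns what the rewrites teach about the real source.

## 5 Attaining the bound

We first check the existing construction on a larger corpus. It uses $\mathbf x=(z,a,f_z(a))$, with a fixed $z\in\{0,1\}^m$ and a uniform $a\in\{0,1\}^m$. *Deletion* removes the first field, and *reordering* moves it to the end.

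**Proposition 5.1.** *Suppose the time budget suffices to evaluate $f$. For all but a $1/m$ fraction of seeds, $S_2(\mathbf x)\ge m-O(\log m)$. For both rewritings and every seed, $S_2(\mathbf y)\le m+O(\log m)$.*

Appendix B.3 gives the proof. To keep the source's epiplexity bounded for longer, we mention the seed rarely and let each mention determine a long passage.

**Setup.** Let $k=o(m)$ and $k/\log m\to\infty$. Let $G:\{0,1\}^k\to\{0,1\}^m$ be a polynomial-time generator whose output is indistinguishable from uniform by efficient circuits. One-way functions allow $k=\lceil m^\epsilon\rceil$ for any $\epsilon\in(0,1)$. Exponentially secure generators allow every $k$ in the stated range (Appendix A).

Let $n$ be a polynomially bounded power of two, and give models the parameters $m,k,n$. For a fixed seed $z$, define

$$\mathbf x=(u,a,o)=\begin{cases}\big((1,z),\,1,\,G(z)\big)&\text{with probability }1/n,\\ \big(0^{k+1},\,0,\,0^m\big)&\text{otherwise.}\end{cases} \tag{6}$$

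Deletion gives $(a,o)$ and reordering gives $(a,o,u)$. Both have length $N=(1+o(1))m$. Let $q$ be the constant-length model that generates (6) with a fresh uniform seed.

**Proposition 5.2.** *Given such a generator, there is a constant $C'$ with the following property. Fix any sufficiently large polynomial time budget and any polynomial-length library independent of $z$. For large $m$, at least half of all seeds satisfy both statements below.*

*(a) The model $q$ exhausts $\mathbf x$ at size $n$ with slack $3$, and $S_j(\mathbf x)<C'$ for every $1\le j\le n$.*

*(b) For both rewritings and every integer $n'\ge4kn/m$, the model that stores $z$ beats every model of length at most $\log m$ by at least $k$ bits of two-part code on $n'$ rewrites. In particular, $S_{n'}(\mathbf y)>\log m$.*

Appendix B.4 gives the proof. Taking $n\le m/(4k)$ yields

$$\max_{j\le n}S_j(\mathbf x)<C'<\log m<S_1(\mathbf y).$$

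For causal models, this extends the deletion and reordering separations of Park et al. (2026) from one source document to $N^{1-\epsilon}$, under their assumption. With exponentially secure generators, it extends them to any $o(N/\log N)$. Under that assumption, the constant $K$ in Proposition 4.2 cannot be replaced by any function tending to infinity.

## 6 Computing the competitor

The competitor in Proposition 4.2 depends on the base model, but we have not shown how to find it. We now require it to be computed efficiently from a description of that model.

**Setup.** All objects in this section are indexed by $m$ in some infinite set. An *instance* consists of:

- an efficient sampler of a public context $c$ and a secret $z$;
- an arbitrary source $\mathbf x_{c,z}$ for each pair;
- an efficient base model $q(\cdot\mid c)$ and an efficient rewriting that may read $c$;
- an efficient causal model $p(\cdot\mid c,z)$ of the rewrites.

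For example, $c$ could be the base model's weights and $z$ an additional training set. Put $\delta=\mathbb E\,\mathrm{KL}(\mathbf x_{c,z}\|q(\cdot\mid c))$.

A *public model* is an efficient causal model $B(\cdot\mid c)$. The instance has *advantage* $\Delta$ if every public model satisfies $L_{\mathbf y}(B)-L_{\mathbf y}(p)\ge\Delta$ for all large $m$ in the index set. These losses are averaged over $(c,z)$.

**Proposition 6.1.** *The following are equivalent.*

1. *Nonuniform, infinitely-often public-key encryption exists.*
2. *Some instance has advantage $\Delta\ge\max\{200N\delta,\ m^{-O(1)}\}$.*
3. *For each of deletion and reordering, some instance has $\delta=0$ and advantage $(1-o(1))N$.*

Appendix B.5 gives the proof. With encryption, a base model can write documents whose rewrites it cannot itself predict. Conversely, an advantage above $200N\delta$ can be made to survive when the real source is replaced by the base model's samples. Anyone can then produce text that the holder of $z$ predicts better than the public does.

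A construction that reached multiplier $200N$ from pseudorandom functions alone would therefore derive this form of public-key encryption from one-way functions.

## 7 Conclusion

Against polynomial-time competitors with source-independent advice, an $N$-bit rewrite is worth $o(N/\log N)$ source documents. Under exponential hardness, simple deletion and reordering reach every such ratio.

Our upper bounds concern knowledge of the source beyond the base model, and they allow a polynomial change of time budget. They do not bound epiplexity at one fixed budget, and they make no claim about downstream accuracy. For efficiently computed competitors, we leave open whether multipliers between $N/\log N$ and $200N$ require public-key encryption.

## A Cryptographic tools

Section 4 uses none of these tools.

**Generators.** One-way functions give pseudorandom generators of any polynomial stretch (Håstad et al., 1999). A generator from $k$ to $k+1$ bits is *exponentially secure* if, for some $\sigma>0$, circuits of size $2^{\sigma k}$ have distinguishing advantage at most $2^{-\sigma k}$. By the usual hybrid argument, iterating it gives $m$ bits secure against size $\mathrm{poly}(m)$ whenever $k/\log m\to\infty$.

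**Encryption.** A *nonuniform, infinitely-often* public-key scheme has polynomial-size circuits for key generation, bit encryption, and decryption. Along one infinite set of lengths, its decryption error is negligible, and so is the advantage of every efficient adversary. Such a scheme gives nonuniform one-way functions, and hence generators, along that set (Impagliazzo & Luby, 1989; Håstad et al., 1999).

**Pseudoentropy** (Vadhan & Zheng, 2012, nonuniform version). Suppose every efficient predictor of a bit $b$ from $u$ has log loss at least $h$ for large $m$. For every polynomial $s$ and large $m$, there is a bit $b'$, jointly distributed with $u$, such that $H(b'\mid u)\ge h-1/s$ and circuits of size $s$ distinguish $(u,b)$ from $(u,b')$ with advantage at most $1/s$.

**Polar codes** (Guruswami & Velingker, 2015, Theorem 2 and the fine polarization bound in its proof). There is an absolute constant $d$ with the following property. Let $b$ be a bit with side information $a$, let $0<\gamma<1/2$, and let $r\ge\gamma^{-d}$ be a power of two. Some binary matrix $A$ with at most $r(H(b\mid a)+\gamma)$ rows allows $r$ independent copies $\mathbf b$ to be recovered from $(A\mathbf b,\mathbf a)$ with error $2^{-r^{\Omega(1)}}$. Given a table of the law of $(b,a)$, decoding takes polynomial time.

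**Leftover hashing** (Dodis et al., 2008). Suppose that, except with probability $\epsilon$, a string $\mathbf b$ has conditional probability at most $2^{-h}$ given $\mathbf u$. Reveal $\mathbf u$, a function of $\mathbf b$ with $h'$ output bits, and an independent uniform string $v$. Then the inner product $\langle v,\mathbf b\rangle$ modulo two is within statistical distance $O(\epsilon+2^{-(h-h')/2})$ of uniform, jointly with everything revealed.

## B Proofs

### B.1 Proof of Proposition 4.1

Put $\eta=1/\Gamma$.

**Claim.** *If $a_0,\dots,a_t$ are independent and identically distributed in $[2^{-\Lambda},1]$, then*

$$\mathbb E\left[\left(\frac{a_0}{\frac1t\sum_{i=1}^t a_i}\right)^{\eta}\right]\le1. \tag{7}$$

Set

$$\alpha=1-\frac1{\log t},\qquad R=\frac t{2\log t},\qquad\kappa=\frac{\log R}{\Lambda}.$$

Then $0<\kappa<1$, $\eta=\alpha\kappa$, and $(1-\alpha)/(2R)=1/t$.

Let $w_i=a_i^\kappa/\mathbb E a_0^\kappa$. These variables have mean one and lie in an interval $[\beta,R\beta]$ that contains one. Write $\sigma^2$ for their variance and $\bar w$ for the average of $w_1,\dots,w_t$. By concavity of $v\mapsto v^\kappa$ and independence, the left side of (7) is at most $\mathbb E w_0^\alpha\cdot\mathbb E\bar w^{-\alpha}$.

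For the second factor, use $1/w=2-w+(w-1)^2/w$ and Jensen's inequality:

$$\mathbb E\bar w^{-\alpha}\le\big(\mathbb E\bar w^{-1}\big)^\alpha\le\Big(1+\frac{\sigma^2}{t\beta}\Big)^\alpha\le1+\frac{\alpha\sigma^2}{t\beta}. \tag{8}$$

For the first factor, we use the following bound for $w>0$:

$$1+\alpha(w-1)-w^\alpha\ \ge\ \frac{\alpha(1-\alpha)(w-1)^2}{2\max\{1,w\}}. \tag{9}$$

For $w\le1$ this follows from Taylor's theorem, since $v^{\alpha-2}\ge1$ on $(0,1]$. For $w\ge1$, the left side divided by $\alpha(1-\alpha)$ is

$$\int_1^w(w-v)v^{\alpha-2}\,dv\ \ge\ w-1-\ln w=\int_1^w\frac{v-1}{v}\,dv\ \ge\ \frac{(w-1)^2}{2w}.$$

Taking expectations in (9) gives

$$\mathbb E w_0^\alpha\le1-\frac{\alpha(1-\alpha)\sigma^2}{2R\beta}=1-\frac{\alpha\sigma^2}{t\beta}. \tag{10}$$

The product of (8) and (10) is at most one. This proves the claim.

**Part (a).** Consider the finite zero-sum game in which a maximizer chooses $p\in\mathcal F$ and a minimizer chooses a $t$-ensemble $B$. The payoff is

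$$F(p,B)=\mathbb E_{x\sim q,\ y\sim\rho(x)}\big(p(y)/B(y)\big)^\eta.$$

Against any mixed strategy, the minimizer can draw $t$ members independently from that same strategy. Applying (7) at each $y$ shows that the expected payoff is then at most one. By the minimax theorem, a single random ensemble satisfies

$$\mathbb E_BF(p,B)\le1\qquad\text{for every }p\in\mathcal F. \tag{11}$$

Consequently,

$$q_p(x)=q(x)\,\mathbb E_{B,\ y\sim\rho(x)}\big(p(y)/B(y)\big)^\eta$$

has total mass at most one. We may assume that the divergence in (4) is finite. Jensen's and Gibbs' inequalities give

$$\eta\,\mathbb E\log\frac{p(\mathbf y)}{B(\mathbf y)}\le\mathbb E\log\frac{q_p(\mathbf x)}{q(\mathbf x)}\le\mathrm{KL}(\mathbf x\|q).$$

**Part (b).** Let $q$ be the marginal law of $\mathbf x$. Define $q_{p_z}$ as above, using the ensemble of fresh seeds. By (7), the function $(z,x)\mapsto\Pr(z)q_{p_z}(x)$ has total mass at most one. The same two inequalities, applied to the joint law of $(z,\mathbf x)$, give the upper bound $I(z;\mathbf x)$.

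**Part (c).** Take $J$ possible documents, where $J$ is the largest power of two not exceeding $t\log t$. Let $q$ be uniform and $\rho$ the identity. Let $p_j$ assign probability $2^{-\Lambda}$ to every document except $j$. Since $J\le t^2/2$, we have $p_j(j)\ge1/2$.

For any random $t$-ensemble, some $p_j$ is absent with probability at least $1-t/J$. Let the source equal $j$ with certainty. The left side of (4) is then at least $(1-t/J)\Lambda-1$, while the divergence is $\log J=(1+o(1))\log t$.

For the last assertion, use the same construction with two documents. One model is chosen with probability at least $1/2$. Let the source give its favored document probability $1/2-\epsilon$. The other model gains at least $\epsilon\log(2^\Lambda-1)$ in expectation, while the divergence is $O(\epsilon^2)$. Let $\epsilon\to0$. ∎

### B.2 Proof of Proposition 4.2

We may assume that $P(T)$ is nonempty. Write $\tilde p$ for the smoothed version of $p\in P(T)$. Apply the preceding construction to these models, with $\Lambda=2N$ and $t=m^{5K}$. For large $m$, (3) gives $\eta\ge2K\log m/N$, and hence $n'\le\eta n/2$. Also $\eta\Lambda\le\log t$, so any ratio of smooth models raised to the power $\eta$ lies in $[1/t,t]$.

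**Claim 1: one fixed mixture suffices.** Draw $(tn)^2(T+1)$ independent ensembles from the law in (11). For a fixed $p$, Hoeffding's inequality shows that their average payoff against $\tilde p$ exceeds $1+1/n$ with probability at most $e^{-2(T+1)}$. There are at most $2^{T+1}$ programs, so some draw works for all of them.

Let $B$ be the average of the ensembles in that draw, and put

$$w_p(x)=\mathbb E_{y\sim\rho(x)}\big(\tilde p(y)/B(y)\big)^\eta\in[1/t,t].$$

Convexity of $v\mapsto v^{-\eta}$ gives $Z_p:=\mathbb E_{x\sim q}w_p(x)\le1+1/n$ for every $p$.

**Claim 2: each $p$ yields a causal source model of length $|p|+O(1)$.** For a source prefix $v$, let $W_p(v)$ be the mean of $w_p$ when $v$ is completed by sampling from $q$. Then $W_p(\varnothing)=Z_p$, and $W_p(x)=w_p(x)$ on complete documents. For shorter prefixes,

$$W_p(v)=\sum_{b\in\{0,1\}}q(b\mid v)W_p(vb). \tag{12}$$

Set $\epsilon=1/(2nN_0)$. We estimate $W_p(v)$ by sampling completions and their rewrites. Each sampled value lies in $[1/t,t]$. By Hoeffding's inequality and a union bound over programs and prefixes, one fixed list of $\mathrm{poly}(t,n,N_0,T)$ coin strings gives additive error at most $\epsilon/(4t)$ for all $(p,v)$. Computing the powers to the same accuracy gives rational estimates with

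$$2^{-\epsilon}W_p(v)\le\widehat W_p(v)\le2^{\epsilon}W_p(v).$$

Let the library $\omega$ contain these coins, the programs making up $B$, the circuits for $q$ and $\rho$, and the numerical parameters. It has polynomial length and does not depend on the source. Define

$$r_p(b\mid v)=\frac{q(b\mid v)\widehat W_p(vb)}{\sum_{b'}q(b'\mid v)\widehat W_p(vb')}.$$

Given the library, $B$ has constant length and $r_p$ has length $|p|+O(1)$. Both lie in $P(T',\omega)$ for a polynomial $T'$.

By (12), $r_p(b\mid v)\ge2^{-2\epsilon}q(b\mid v)W_p(vb)/W_p(v)$. The product over positions telescopes, so

$$r_p(x)\ge2^{-1/n}\,\frac{q(x)w_p(x)}{Z_p}\ge2^{-3/n}q(x)w_p(x). \tag{13}$$

**Combining the claims.** Take logarithms in (13), average over the real source, and apply Jensen's inequality to the rewriting's randomness. With (2), this gives

$$n\eta\big(L_{\mathbf y}(B)-L_{\mathbf y}(\tilde p)\big)\le n\big(L_{\mathbf x}(q)-L_{\mathbf x}(r_p)\big)+3\le|p|+s+O(1).$$

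Since $n'\le\eta n/2$ and $n'2^{1-N}\le1$ for large $m$,

$$n'\big(L_{\mathbf y}(B)-L_{\mathbf y}(p)\big)\le\tfrac12\big(|p|+s+O(1)\big).$$

Absorbing $2|B|$ into the constant gives (5). ∎

### B.3 Proof of Proposition 5.1

Storing $z$ gives exact models of the source and of both rewrites, each of length at most $\ell=m+O(\log m)$. No model has lower loss than an exact one, so every minimizer has length at most $\ell$.

Let $s_p(z)=\sum_a p(z,a,f_z(a))$. Then $\sum_zs_p(z)\le1$, and Jensen's inequality gives $L_{\mathbf x}(p)\ge m-\log s_p(z)$. A minimizer for two source documents satisfies

$$|p|+2m-2\log s_p(z)\le\ell+2m.$$

Thus a given $p$ is a minimizer for at most $2^{(\ell-|p|)/2}$ seeds. By Kraft's inequality, the programs of length at most $j$ account for at most

$$\sum_{|p|\le j}2^{-|p|}\,2^{(\ell+|p|)/2}\le2^{(\ell+j)/2}$$

seeds. For $j=2m-\ell-2\log m$, this is $2^m/m$. ∎

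### B.4 Proof of Proposition 5.2

Let $h$ be the binary entropy of $1/n$, and choose $z$ uniformly.

**Claim 1: statement (a) holds with probability at least $3/4$.** For a model $r$, let $s_r(z)$ be its probability of the nonzero document in (6), conditional on the first bit being one. Then $\sum_zs_r(z)\le1$.

The first bit costs at least $h$ in expectation, so $L_{\mathbf x}(r)\ge h-\frac1n\log s_r(z)$. Also $L_{\mathbf x}(q)=h+k/n$. Markov's inequality gives

$$\Pr_z\big[n(L_{\mathbf x}(q)-L_{\mathbf x}(r))\ge v\big]\le\Pr_z\big[2^ks_r(z)\ge2^v\big]\le2^{-v}. \tag{14}$$

Take $v=|r|+3$ and sum over $r$. By Kraft's inequality, exhaustion fails with probability at most $1/8$.

Now suppose that $r$ is a minimizer at some size $j\le n$ and that $|r|\ge C'\ge|q|$. Then

$$0\le|r|-|q|\le j\big(L_{\mathbf x}(q)-L_{\mathbf x}(r)\big)\le n\big(L_{\mathbf x}(q)-L_{\mathbf x}(r)\big).$$

By (14), such an $r$ exists with probability at most $2^{|q|}\sum_{|r|\ge C'}2^{-|r|}$. The sum is bounded by a tail of the Kraft series of our fixed code. Hence a constant $C'$ makes this probability at most $1/8$.

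**Claim 2: statement (b) holds with probability $1-o(1)$.** Fix one of the two rewritings. Consider the test that accepts $o$ if some model $p$ of length at most $\log m$ has

$$p(o\mid a=1)\ge2^{k-m}.$$

There are at most $2m$ such models. With them and the library hard-wired, the test is efficient. It accepts a uniform string with probability at most $2m2^{-k}=o(1)$. It therefore accepts $G(z)$ with probability $o(1)$.

For every remaining seed, all these models have loss at least $h+(m-k)/n$. The model that stores $z$ has loss $h$ and length at most $2k$. On $n'\ge4kn/m$ rewrites, its two-part code is shorter by at least

$$\frac{n'(m-k)}n-2k\ge k$$

for large $m$.

A union bound over Claim 1 and the two rewritings leaves a $3/4-o(1)$ fraction of seeds. ∎

### B.5 Proof of Proposition 6.1

Statement 3 immediately implies statement 2.

**From 1 to 3.** Let $(c,z)$ be a public key and its secret key. A source document $(u,a,o)$ has three fields:

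- $u$ contains a fresh uniform $\xi\in\{0,1\}^m$ and fresh encryption coins;
- $a$ is the bitwise encryption of $\xi$ under $c$ with those coins;
- $o=G(\xi)$, where $G$ is a generator with output length $\ell=m(|u|+|a|)$.

Given $c$, an efficient base model generates this source exactly, so $\delta=0$. Both rewritings have $N=(1+o(1))\ell$.

Let $p$ predict $a$, and $u$ if present, uniformly. It decrypts $a$, applies $G$, and gives each resulting bit of $o$ probability $1-2^{-m}$. Its loss is at most $|u|+|a|+o(1)=o(N)$.

By security of the encryption and of $G$, the triple $(c,a,o)$ is indistinguishable from one with an independent uniform $o$. For a public model $B$, the event $B(o\mid c,a)\ge\ell2^{-\ell}$ has probability at most $1/\ell$ in the uniform case. It therefore has probability $o(1)$ in the real case. Hence $L_{\mathbf y}(B)\ge(1-o(1))(\ell-\log\ell)=(1-o(1))N$.

**From 2 to 1.** Let $\mathsf P$ be the real law of $(c,z,\mathbf y)$. Let $\mathsf Q$ be its law when the source is replaced by a sample from $q(\cdot\mid c)$. Data processing gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\delta$.

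Write $L$ for loss under $\mathsf P$, and put $\Lambda=2N$. We first smooth $p$, which leaves advantage $\Delta'=\Delta-2^{1-N}=(1-o(1))\Delta$.

**Claim 1: the advantage can be made to control its second moment.** *There are an infinite index set and an efficient smooth causal model $p'(\cdot\mid c,z)$ with the following property. For every smooth public $B$ and all large $m$ in the set, $W=\log(p'/B)$ satisfies*

$$\mathbb E_{\mathsf P}W\ge\Delta',\qquad\mathbb E_{\mathsf P}W^2\le24\Lambda\,\mathbb E_{\mathsf P}W. \tag{15}$$

For smooth models, define $D(r,r')=\mathbb E_{\mathsf P}[\log^2(r/r')]/(4\Lambda)$. Let $\psi(w)=\log\frac{2^{w/2}+2^{-w/2}}2$.

On $[0,\infty)$, the derivative $\psi'$ is concave and vanishes at zero, so $\psi(w)/w^2$ is nonincreasing there. Since $\psi$ is even and $\psi(\Lambda)\ge\Lambda/2-1\ge\Lambda/4$, we have $\psi(w)\ge w^2/(4\Lambda)$ for $|w|\le\Lambda$. Therefore

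$$L\Big(\frac{r+r'}2\Big)=\frac{L(r)+L(r')}2-\mathbb E_{\mathsf P}\,\psi\Big(\log\frac r{r'}\Big)\le\frac{L(r)+L(r')}2-D(r,r'). \tag{16}$$

Put $g(B)=L(B)-L(p)$. The average of two smooth public models is public, so its value of $g$ is eventually nonnegative. Thus (16) gives, for large $m$,

$$D(B,B')\le\frac{g(B)+g(B')}2. \tag{17}$$

If every smooth public $B$ eventually satisfies $D(p,B)\le g(B)$, take $p'=p$.

Otherwise, some smooth public $B_0$ has $D_0:=D(p,B_0)>g(B_0)$ on an infinite set. Restrict to that set and take $p'=(p+B_0)/2$. By (16), $L(p')\le L(p)-D_0/2$. Also $D(p',B_0)\le D_0$, because $p'$ lies pointwise between $p$ and $B_0$. Using (17),

$$D(p',B)\le2D(p',B_0)+2D(B_0,B)\le3D_0+g(B)\le6\big(L(B)-L(p')\big).$$

In both cases, (15) follows.

**Claim 2: an advantage survives under $\mathsf Q$.** We have $\sum(\sqrt{\mathsf Q}-\sqrt{\mathsf P})^2\le\mathrm{KL}(\mathsf P\|\mathsf Q)\le\delta$. Expand

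$$\mathsf Q-\mathsf P=(\sqrt{\mathsf Q}-\sqrt{\mathsf P})^2+2\sqrt{\mathsf P}(\sqrt{\mathsf Q}-\sqrt{\mathsf P}).$$

Write $e=\mathbb E_{\mathsf P}W$. Since $|W|\le\Lambda$, Cauchy–Schwarz and (15) give

$$|\mathbb E_{\mathsf Q}W-e|\le\Lambda\delta+2\sqrt{24\Lambda\delta e}.$$

By hypothesis, $\Lambda\delta\le\Delta/100\le(1+o(1))e/100$. Because $0.01+2\sqrt{0.24}<0.99$, we get $\mathbb E_{\mathsf Q}W\ge e/100$ for large $m$. After allowing for smoothing, $p'$ beats every public model under $\mathsf Q$ by at least $\Delta/200$.

**Claim 3: this advantage gives encryption.** We now work under $\mathsf Q$, where $\mathbf y$ can be sampled from $c$ alone. Choose a uniform position $i$, and put $u=(c,i,\mathbf y_{<i})$ and $b=\mathbf y_i$. Let $h$ be the loss of $p'$ under $\mathsf Q$, divided by $N$.

Choose an inverse polynomial $\gamma<1/2$ with $6\gamma\le\Delta/(200N)$. A predictor of $b$ from $u$ is a public causal model. By Claim 2, every efficient predictor therefore has log loss at least $h+6\gamma$.

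Let $\pi$ be the probability that $p'$ assigns to $b=1$. With $\tau=\gamma/4$, round $(1-2\tau)\pi+\tau$ to the nearest multiple of $\tau$, and call the result $a$. Each outcome keeps at least a $1-2\tau$ fraction of its probability, so $H(b\mid a)\le h+\gamma$. The variable $a$ takes polynomially many values.

Choose a polynomially bounded power of two $r\ge\max\{\gamma^{-d},m/\gamma^2\}$. Let $A$ be the polar-code matrix for $(b,a)$, which has at most $r(h+2\gamma)$ rows. The scheme is as follows.

- **Keys.** Sample $r$ independent pairs $(c_j,z_j)$. Publish the $c_j$ and keep the $z_j$.
- **Encryption.** Sample $(u_j,b_j)$ from each $c_j$, and a uniform $v\in\{0,1\}^r$. To encrypt a bit $\mu$, send $(\mathbf u,\ A\mathbf b,\ v,\ \mu\oplus\langle v,\mathbf b\rangle)$.
- **Decryption.** Compute each $a_j$ from $(u_j,z_j)$, decode $\mathbf b$, and remove the mask.

These are polynomial-size circuits, and the decryption error is negligible.

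For security, fix an efficient adversary and an inverse polynomial $\epsilon$. Apply the pseudoentropy theorem with a polynomial $s\ge\max\{r/\epsilon,1/\gamma\}$ that also exceeds the size needed to assemble a ciphertext and run the adversary. It gives a bit $b'$ with $H(b'\mid u)\ge h+5\gamma$.

Replace the $r$ independent pairs $(u_j,b_j)$ by $(u_j,b'_j)$ one at a time, hard-wiring the other pairs at each step. The public key is contained in $\mathbf u$. The adversary's acceptance probability therefore changes by at most $r/s\le\epsilon$.

The variables $-\log\Pr(b'_j\mid u_j)$ are independent and nonnegative. Their second moments are at most $2\max_{0\le w\le1}w\log^2w<3$. The lower-tail Chernoff bound for nonnegative variables shows that their sum is at least $r(h+4\gamma)$, except with probability $e^{-r\gamma^2/6}\le e^{-m/6}$.

The string $A\mathbf b'$ has at most $r(h+2\gamma)$ bits. By leftover hashing, the mask $\langle v,\mathbf b'\rangle$ is within negligible distance of uniform, jointly with $(\mathbf u,A\mathbf b',v)$. The adversary thus distinguishes the two messages with advantage at most $2\epsilon$ plus a negligible term. Since $\epsilon$ was an arbitrary inverse polynomial, the scheme is secure along the set from Claim 1. ∎
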